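\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\II}{\mathbb{I}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Example}[theorem]{Example}
\newtheorem{Remark}[theorem]{Remark}

\title{A Trichotomy for Counting Integer Points in Polytopes\\ under Polynomial Constraints of Fixed Type and Dimension}
\author{Claude}
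\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the integer points of a rational polytope that satisfy nonconvex polynomial constraints can be counted efficiently in fixed dimension $n\ge2$. Fix a type of constraint, that is, an and/or combination of polynomial inequalities whose parameters, right-hand sides and affine coordinates are given in the input. Exactly one of three things happens. If the type describes only finite unions of relatively open polyhedra, the count can be computed in polynomial time. If it can be pinched onto a parabola, in a sense that we make precise, it is NP-hard to tell whether the count is zero. For every other type, exact counting is \#P-hard, but there is a deterministic fully polynomial-time approximation scheme (FPTAS). The proof slices the feasible set geometrically along the algebraic roots of the constraints. The scheme applies to one arbitrary quadratic or cubic inequality, and it extends to any number of reverse convex inequalities of fixed degree.
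\end{abstract}

\section{Introduction}

We study the problem of computing
\begin{equation}
\label{eq:problem}
N(S,P):=|S\cap P\cap\Z^n|,
\end{equation}
where $P\subseteq\R^n$ is a bounded rational polyhedron given by linear inequalities, and $S\subseteq\R^n$ is given by polynomial inequalities. Throughout, the dimension $n$ is fixed, all input numbers are written in binary, and \emph{size} means the length of this encoding.

For $S=\R^n$, Lenstra~\cite{Len} showed how to decide whether $N(S,P)>0$. Cook, Hartmann, Kannan and McDiarmid~\cite{CHKM} approximated the count, and Barvinok~\cite{Bar} computed it exactly, all in polynomial time. Khachiyan and Porkolab~\cite{KP} extended Lenstra's theorem to convex semialgebraic sets.

For nonconvex constraints, attention has centered on optimization. De Loera, Hemmecke, K\"oppe and Weismantel~\cite{DHKW} used lattice point sums to obtain an FPTAS for maximizing a nonnegative polynomial, and observed that minimizing a quartic is NP-hard for $n=2$. Hildebrand, Weismantel and Zemmer~\cite{HWZ} proposed a general framework, based on the geometric subdivisions of Papadimitriou and Yannakakis~\cite{PY}, for finding nonconvex problems that remain tractable. It gave an FPTAS for minimizing $x^TQx$ when $Q$ has at most one negative or at most one positive eigenvalue. Recently, Ari and Hildebrand~\cite{AH} and, independently, Wei minimized arbitrary quadratics exactly in polynomial time, and Ari and Hildebrand extended this to cubics over polytopes; see the accounts in~\cite{ADH,Wei}. Hildebrand and G\"o\ss~\cite{HG} treat feasibility for structured reverse convex constraints.

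These results find one point, for particular kinds of constraints. We ask for the number of points, and we answer the question for all constraints of a fixed type at once.

\begin{Definition}
An \emph{FPTAS} for Problem~\eqref{eq:problem} is a deterministic algorithm that receives an instance and a rational $\epsilon\in(0,1]$, runs in time polynomial in the input size and $1/\epsilon$, and returns $\tilde N$ with $N(S,P)\le\tilde N\le(1+\epsilon)N(S,P)$.
\end{Definition}

The error is relative to $N(S,P)$, which may be an exponentially small fraction of $|P\cap\Z^n|$. In particular, an FPTAS decides feasibility exactly.

\begin{Definition}
\label{def:type}
A \emph{constraint type} $\Phi$ consists of polynomials $f_1,\dots,f_s\in\Z[\theta,y]$, where $\theta$ and $y$ are tuples of variables, and nonempty sets $I_1,\dots,I_q\subseteq\{1,\dots,s\}$. Given real \emph{data} $\omega=(\theta,b,M,a)$ of matching dimensions, put
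\[
h_\omega(x):=\min_{1\le j\le q}\ \max_{i\in I_j}\ \big(f_i(\theta,Mx+a)-b_i\big),
\qquad S_\omega:=\{x:h_\omega(x)<0\}.
\]
The sets $S_\omega$ are the \emph{sets of type $\Phi$}. We write $\#(\Phi,n)$ for Problem~\eqref{eq:problem} with $S=S_\omega\subseteq\R^n$, where the input consists of $P$ and rational data $\omega$.
\end{Definition}

Sets of type $\Phi$ are open, and their preimages under affine maps are again of type $\Phi$. Using strict inequalities loses nothing, because on $\Z^n$ a weak rational inequality is equivalent to a strict one with a slightly larger right-hand side. Examples of types are the sublevel sets of one fixed polynomial, an arbitrary cubic inequality (with $\theta$ as its coefficients), and a system of two quadratic inequalities.

\begin{Definition}
\label{def:pinched}
Let $n\ge2$. The type $\Phi$ is \emph{polyhedral} in dimension $n$ if every set of type $\Phi$ in $\R^n$ is a finite union of relatively open polyhedra. It is \emph{pinched} in dimension $n$ if for every $\eta>0$ there is a set $S\subseteq\R^n$ of type $\Phi$ such that the projection $Y$ of $S\cap[0,1]^n$ to the first two coordinates satisfies
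\begin{equation}
\label{eq:pinch}
\{(\xi,\xi^2):0\le\xi\le1\}\ \subseteq\ Y\ \subseteq\ \{(\xi,\zeta):|\zeta-\xi^2|\le\eta\}.
\end{equation}
\end{Definition}

Our main result says that these two geometric properties determine the complexity of counting.

\begin{theorem}
\label{thm:main}
Fix a constraint type $\Phi$ and $n\ge2$. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item $\Phi$ is polyhedral in dimension $n$. Then $\#(\Phi,n)$ can be solved exactly in polynomial time.
\item $\Phi$ is neither polyhedral nor pinched in dimension $n$. Then $\#(\Phi,n)$ is \#P-hard under Turing reductions, and it has an FPTAS.
\item $\Phi$ is pinched in dimension $n$. Then it is NP-hard to decide whether the count is positive, and hence to approximate it within any factor.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:equivalence}
For every constraint type $\Phi$ and every fixed $n\ge2$, the problem $\#(\Phi,n)$ has an FPTAS if and only if its feasibility version can be solved in polynomial time.
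\end{corollary}

The corollary needs no complexity assumption. The algorithm behind Theorem~\ref{thm:main} also allows the number of inequalities to grow, and it gives the following concrete results.

\begin{theorem}
\label{thm:concrete}
Fix $n$ and $d$. Problem~\eqref{eq:problem} has an FPTAS in the following cases:
\begin{enumerate}[(i)]
\item $S=\{x:f(x)\le0\}$ for a rational polynomial $f$ of degree at most three;
\item $S=\{x:g_1(x)\ge0,\dots,g_s(x)\ge0\}$, where $s$ is part of the input and the $g_i$ are rational polynomials of degree at most $d$ that are quasi-convex on $\R^n$.
\end{enumerate}
In both cases, if $S\cap P\cap\Z^n$ is nonempty, an exactly uniform point of it can be sampled in expected polynomial time.
\end{theorem}

Case (i) includes the sublevel sets of $x^TQx$ for every inertia of $Q$. Unless $\mathrm P=\mathrm{NP}$, it extends neither to one quartic inequality nor to two quadratic inequalities, since both can describe $|\zeta-\xi^2|<\eta$. A randomized approximation in case (i) could also be derived from the exact optimization algorithms, by hashing with linear congruences in the manner of Stockmeyer~\cite{Sto}. No general derandomization of that method is known. Our scheme is deterministic and does not call those algorithms. It constructs polynomially many polytopes that contain all feasible points and at most $\epsilon N(S,P)$ other integer points.

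The proof starts from two ideas in~\cite{HWZ}: factor a polynomial into algebraic functions, and cut space into a polylogarithmic number of geometric slices. There the slices follow linear forms. Here they follow the algebraic factors themselves, so they are curved, and no convexity of the factors is required. Each curved slice is spread out in its own convex hull, in the sense that a few thin slabs cannot cover it. If the type is not pinched, this forces $S$ to contain a simplex comparable to that hull. The simplex then either contains enough lattice points to absorb the error of a grid approximation, or provides a direction in which to branch.

We need some known results. A semialgebraic set has \emph{complexity} at most $D$ if it is a Boolean combination of at most $D$ real polynomial inequalities of degree at most $D$. The complexity of a map is that of its graph. The word \emph{bounded}, applied to a degree, a complexity or a cardinality, and the symbols $O(\cdot)$ and $\Omega(\cdot)$, refer to constants that depend only on the fixed parameters. In particular they do not depend on the coefficients of the input.

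\begin{theorem}[Known results]
\label{thm:known}
Let the number of variables be fixed.
\begin{enumerate}[(i)]
\item \label{k:basic}\cite{BPR,BCR} A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity. Such a set has boundedly many connected components, each of bounded complexity. It is a disjoint union of boundedly many connected semialgebraic analytic manifolds, and its boundary lies in the zero set of a nonzero polynomial of bounded degree. Any $s$ polynomials of bounded degree have constant signs on the cells of a cylindrical decomposition with polynomially many cells, each of bounded complexity.
\item \label{k:alg}\cite{BPR} Given a first-order formula with integer polynomials of bounded degree, one can decide in polynomial time whether the set it defines is nonempty, and approximate one of its points to a prescribed number of bits. If the set is open and nonempty, one can find a rational point in it.
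\item \label{k:tube}\cite{Won} The points of $[-1,1]^n$ within distance $r$ of the zero set of a nonzero polynomial of bounded degree form a set of volume $O(r)$. Hence a subset of $[-1,1]^n$ of bounded complexity and volume $\gamma>0$ contains a cube of side $\Omega(\gamma)$.
\item \label{k:choice}\cite{BCR,vdD} A semialgebraic family of nonempty sets has a semialgebraic selection, which can be defined over $\Q$ if the family is. A positive semialgebraic function of $\eta\in(0,1)$ lies between $\eta^C$ and $\eta^{-C}$ for some $C$ and all small $\eta$.
\item \label{k:limit}\cite{Bro,LS} The Hausdorff limits of sequences from a semialgebraic family of nonempty compact subsets of a cube form a semialgebraic family. Thus they have bounded complexity.
\item \label{k:puiseux}\cite{Paw} Let $g(x,t)$ be a bounded semialgebraic function on $I\times(0,t_0)$, where $I$ is an interval of positive length. After shrinking $I$ and $t_0$, there is an integer $p\ge1$ such that $g(x,t^p)$ extends analytically to a neighborhood of the closed rectangle.
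\item \label{k:cart}(Cartwright; see \cite[Chapter 2]{Hay}) If $g(z)=\sum_j a_jz^j$ is holomorphic for $|z|<1$ and takes each value at most $p$ times, then $|g(z)|\le C_p(1-|z|)^{-2p}\max_{j\le p}|a_j|$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:equivalence}]
An FPTAS decides feasibility. Conversely, cases (i) and (ii) of Theorem~\ref{thm:main} always provide an FPTAS. In case (iii), a polynomial feasibility algorithm implies $\mathrm P=\mathrm{NP}$. The polynomial hierarchy then collapses to $\mathrm P$, so every \#P function has an FPTAS by~\cite{Sto}.
\end{proof}

Section~\ref{sec:slices} introduces slices and straight sets, and gives the algorithm. Section~\ref{sec:concrete} proves Theorem~\ref{thm:concrete}, and Section~\ref{sec:trichotomy} proves Theorem~\ref{thm:main}.

\section{Curved Slices and Straight Sets}
\label{sec:slices}

The algorithm applies to sets that can be thin only near a few hyperplanes.

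\begin{Definition}
\label{def:straight}
Let $K,c\ge1$ be integers. A set $S\subseteq\R^n$ is \emph{$(K,c)$-straight} if for every simplex $\Delta\subseteq\R^n$ of any dimension $k\ge1$, and every $\eta\in(0,1)$, at least one of the following holds, with $\vol$ denoting $k$-dimensional volume:
\begin{enumerate}[(a)]
\item $S\cap\Delta$ contains a simplex of volume at least $(\eta/K)^c\vol\Delta$;
\item $S\cap\Delta$ is covered by $K$ convex subsets of $\Delta$, each of volume at most $\eta\vol\Delta$.
\end{enumerate}
\end{Definition}

Straightness passes to preimages under injective affine maps, with the same $K$ and $c$.

We first construct the slices; this part does not use straightness. Let $\DD^n:=\{u\in\C^n:\|u\|_\infty<1\}$ and $\II^n:=[-\frac12,\frac12]^n$. The next lemma is a form of the Bernstein and Remez inequalities for algebraic functions; compare~\cite{RY}.

\begin{lemma}
\label{lem:holo}
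Let $g\not\equiv0$ be a holomorphic function on $\DD^n$ whose graph is semialgebraic of complexity at most $D$. There are $C,\alpha>0$, depending only on $n$ and $D$, with the following properties.
\begin{enumerate}[(i)]
\item If $g$ has no zero, then $|g(u')-g(u)|\le C\|u'-u\|_\infty|g(u)|$ whenever $\|u\|_\infty,\|u'\|_\infty\le\frac34$.
\item For all $\eta>0$, the set $\{u\in\II^n:|g(u)|\le\eta\max_{\II^n}|g|\}$ has volume at most $C\eta^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:known}(\ref{k:basic}), the restriction of $g$ to a disc in a complex line is constant or takes each value at most $p$ times, for a bounded $p\ge1$. The bound also holds with multiplicities, as one sees by perturbing the value. Let $J_u(g)$ be the largest modulus of a Taylor coefficient of $g$ at $u$ of order at most $p$. Apply Theorem~\ref{thm:known}(\ref{k:cart}) on the lines through $0$. It shows that $J_0(g)>0$, and that the functions normalized by $J_0(g)=1$ are locally uniformly bounded on $\DD^n$. By Montel's theorem they form a relatively compact family, and no limit of them vanishes identically. Assume this normalization.

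By Hurwitz's theorem, limits of zero-free members are zero-free. These members therefore satisfy $|g|=\Omega(1)$ for $\|u\|_\infty\le\frac34$. Their derivatives are $O(1)$ there, which gives (i).

For $u\in\II^n$, apply Theorem~\ref{thm:known}(\ref{k:cart}) in the polydisc of radius $\frac12$ about $u$. Together with compactness and the identity theorem, this gives
\[
J_u(g)=\Omega\Big(\max_{\|u'-u\|_\infty\le1/4}|g(u')|\Big)=\Omega(1).
\]
On the real cube of radius $r$ about $u$, the Taylor polynomial of order $p$ thus has maximum modulus $\Omega(r^p)$, while the remainder is $O(r^{p+1})$. So $\max|g|=\Omega(r^p)$ on that cube, for $r$ below a constant. If the set in (ii) has volume $\gamma>0$, it contains such a cube with $r=\Omega(\gamma)$, by Theorem~\ref{thm:known}(\ref{k:tube}). Hence $\gamma^p=O(\eta)$.
\end{proof}

\begin{Definition}
A \emph{chart} is a holomorphic semialgebraic map $\varphi\colon\DD^n\to\C^n$ that sends real points to real points. Its \emph{slice} is the compact connected set $\varphi(\II^n)\subseteq\R^n$.
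\end{Definition}

Coverings by logarithmically many analytic charts go back to Yomdin~\cite{Yom}, and were developed in all dimensions by Binyamini and Novikov~\cite{BN}. The next lemma belongs to that theory. We give a short proof of the form that we need.

\begin{lemma}
\label{lem:charts}
Let $F\ne0$ be a real polynomial of bounded degree in $n$ variables, and let $0<\delta<\frac12$. There are $O(\log^n(1/\delta))$ charts $\varphi$ of bounded complexity such that $F\circ\varphi$ has no zero in $\DD^n$, and whose slices cover $[-1,1]^n$ up to a set of volume $O(\delta)$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write the variables as $(x,y)\in\R^{n-1}\times\R$, and replace $F$ by the squarefree part of $yF$. The leading coefficient and the discriminant of $F$ with respect to $y$ are nonzero polynomials in $x$. Apply the induction hypothesis to their product, and let $\psi$ be one of the resulting charts.

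Since $\DD^{n-1}$ is simply connected, the roots of $F(\psi(u),\cdot)$ are holomorphic functions $y_1(u),\dots,y_k(u)$ that are everywhere distinct. One of them is identically zero. Their graphs are the components of $\{(u,y):F(\psi(u),y)=0\}$, so they have bounded complexity. Apply Lemma~\ref{lem:holo}(i) to their differences. Replace $\psi$ by boundedly many maps $u\mapsto\psi(u_0+r_0u)$, where $r_0$ is a small constant, $u_0\in\II^{n-1}$, and the cubes $u_0+r_0\II^{n-1}$ cover $\II^{n-1}$. We may then assume
\begin{equation}
\label{eq:roots}
|(y_i-y_j)(u')-(y_i-y_j)(u)|\le\tfrac1{10}|(y_i-y_j)(u)|\qquad\text{for all }u,u'\in\DD^{n-1}.
\end{equation}
The function $\overline{y_i(\bar u)}$ is again one of the roots, say $y_{i^*}$. Put $c_i:=(y_i+y_{i^*})/2$, which equals $\operatorname{Re}y_i$ at real points.

Consider a point $(\psi(u),y)$ with $u\in\II^{n-1}$ and $y\in[-1,1]$. Let $y_i(u)$ be a root nearest to $y$, at distance $\varrho\le1$. The points of $[-1,1]^n$ with $\varrho<\delta$ have total volume $O(\delta)$, and we discard them. Otherwise let $r$ be the power of two with $\varrho/4<r\le\varrho/2$, let $t:=y-c_i(u)$, and let $l$ be an integer nearest to $t/r$. Then $|l|\le4$, and the point lies in the slice of the chart
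\[
\varphi(u',v):=\big(\psi(u'),\ c_i(u')+r(l+v)\big).
\]
For every $j$ and every $(u',v)\in\DD^n$,
\[
c_i(u')+r(l+v)-y_j(u')=\big[y-y_j(u)\big]+\big[(c_i-y_j)(u')-(c_i-y_j)(u)\big]+\big[r(l+v)-t\big].
\]
Put $\varrho_j:=|y-y_j(u)|\ge\varrho$. Both $y_i(u)$ and $y_{i^*}(u)$ are within $2\varrho_j$ of $y_j(u)$, so the second bracket has modulus at most $\varrho_j/5$ by~\eqref{eq:roots}. The third has modulus at most $3r/2\le3\varrho_j/4$. The sum is therefore nonzero, and $F\circ\varphi$ has no zero. For each $\psi$, only $O(\log(1/\delta))$ triples $(i,r,l)$ occur.
\end{proof}

\begin{Example}
For $F=x_1^2+x_2^2-y^2$, the roots are $y=\pm\sqrt{x_1^2+x_2^2}$. Near the upper half of the cone, the slices are bounded by geometrically spaced level sets of $\sqrt{x_1^2+x_2^2}-y$. This is the factor that is left unsliced in~\cite{HWZ} and handled there by convexity.
\end{Example}

We now pass from slices to simplices. For $X\subseteq\R^n$ and $\lambda\ge1$, let $X[\lambda]$ be the set of affine combinations $\sum_i\mu_ix_i$ of points of $X$ with $\sum_i|\mu_i|\le\lambda$. This set is convex, it is a polytope if $X$ is finite, and $X[\lambda][\lambda']\subseteq X[\lambda\lambda']$. Cramer's rule gives two facts. First, if $T$ is an $n$-simplex of maximum volume with vertices in a compact set $A$, then $A\subseteq T[n+1]$. In particular, every convex body contains a simplex with a constant fraction of its volume. Second, for a simplex $\Sigma$ in a convex body $B$,
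\begin{equation}
\label{eq:cramer}
\vol\Sigma\ge\gamma\vol B\quad\Longrightarrow\quad B\subseteq\Sigma[(n+1)/\gamma].
\end{equation}

\begin{proposition}
\label{prop:cover}
Fix $n$, $d$ and $c$. Let $S\subseteq\R^n$ be a $(K,c)$-straight set given by an and/or combination of $s$ strict inequalities of degree at most $d$. Let $P\subseteq[-R,R]^n$ be a full-dimensional polytope with $m$ facets, let $E:=S\cap\intr P$, and let $0<\rho\le1\le R$. There is an integer $\Lambda$, given by a fixed polynomial in $s$, $m$, $K$ and $\lceil\log(R/\rho)\rceil$, and a family of at most $\Lambda$ full-dimensional simplices $\Sigma\subseteq E$, such that every cube of radius $\rho$ contained in $E$ lies in $\intr\Sigma[\Lambda]$ for some member $\Sigma$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:known}(\ref{k:basic}), $E$ is a union of polynomially many cells of bounded complexity. For each open cell, apply Lemma~\ref{lem:charts}, scaled by $R$, to a polynomial that vanishes on its boundary. A slice that meets the cell lies in it, because it is connected and avoids the boundary. Keep these slices, except for those contained in a hyperplane. For a suitable $\delta$ with $\log(1/\delta)$ polynomially bounded, we obtain polynomially many slices in $E$, say $\nu$, that cover $E$ up to volume $\rho^n$.

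Let $A=\varphi(\II^n)$ be one of them. Let $T$ be a simplex of maximum volume with vertices in $A$, and put $B:=P\cap T[n+1]$, so that $A\subseteq B$. Use affine coordinates in which $T$ is the standard simplex. This does not affect the complexity bound for $\varphi$, however distorted $T$ was. Now $B$ has volume $O(1)$.

A convex set of volume $O(\eta)$ lies in a slab $|\ell|\le O(\eta^{1/n})$, where $\ell$ is affine with a unit gradient. Since $A$ contains the vertices of $T$, we have $\max_A|\ell|=\Omega(1)$. By Lemma~\ref{lem:holo}(ii) for $\ell\circ\varphi$, the preimage of the slab in $\II^n$ has volume $O(\eta^{\alpha/n})$. It therefore takes $\Omega(\eta^{-\alpha/n})$ convex sets of volume $O(\eta)$ to cover $A$.

Triangulate $B$ into $m'=m^{O(1)}$ simplices, and choose $\eta$, with $1/\eta$ polynomially bounded, so that $Km'$ such sets do not suffice. Since $A\subseteq S$, some simplex of the triangulation has volume greater than $\eta$ and fails alternative (b) of Definition~\ref{def:straight}. Hence $S\cap B$ contains a simplex of volume at least $\eta(\eta/K)^c$. Shrinking it by a factor of two about its centroid gives a simplex $\Sigma\subseteq E\cap B$. By~\eqref{eq:cramer}, $B\subseteq\Sigma[\lambda]$ with $\lambda$ polynomially bounded.

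Return to the original coordinates, and let $W\subseteq E$ be a cube of radius $\rho$. The slices cover at least half of its volume, so one of the $\nu$ bodies $B$ satisfies $\vol(B\cap W)\ge\vol W/(2\nu)$. Applying~\eqref{eq:cramer} to a largest simplex in $B\cap W$ gives $W\subseteq B[O(\nu)]\subseteq\Sigma[O(\nu\lambda)]$. Doubling the last parameter puts $W$ in the interior.
\end{proof}

The algorithm below never computes a chart. It uses only the existence of the family in Proposition~\ref{prop:cover}. Its volume-doubling and branching steps adapt those of Lenstra~\cite{Len}.

\begin{theorem}
\label{thm:straight}
Fix $n$, $d$ and $c$. Suppose we are given a rational polytope $P\subseteq\R^n$, a rational $\epsilon\in(0,1]$, an integer $K$, and a $(K,c)$-straight set $S$, described by an and/or combination of strict inequalities $g_i<0$ with rational polynomials of degree at most $d$. In time polynomial in the input size, $K$ and $1/\epsilon$, one can compute rational polytopes $P_1,\dots,P_r\subseteq P$ whose union contains $S\cap P\cap\Z^n$ and at most $\epsilon N(S,P)$ other integer points.

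Consequently, $N(S,P)$ can be approximated within a factor $1+\epsilon$ in such time. If it is positive, an exactly uniform point of $S\cap P\cap\Z^n$ can be sampled in expected time polynomial in the input size and $K$.
\end{theorem}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. If a rational hyperplane $H$ contains integer points, we can parametrize them affinely by $\Z^{n-1}$. This preserves straightness and the degree bound, so the induction hypothesis applies to $P\cap H$. We may thus assume that $P$ is full-dimensional. Start a list $\mathcal H$ of hyperplanes with those of the facets of $P$.

Put $E:=S\cap\intr P$ and $N:=N(S,P)$. Let $s$ be the number of inequalities, and clear all denominators. A strict inequality that holds at an integer point then has slack at least one. We can therefore compute $R$ and $\rho$ of polynomial size such that $P\subseteq[-R,R]^n$ and, with $W:=[-\rho,\rho]^n$,
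\[
x+2W\subseteq E\qquad\text{for all }x\in E\cap\Z^n.
\]
Let $\Lambda$ be as in Proposition~\ref{prop:cover}.

\emph{Step 1: finding simplices.} We maintain a finite set $X\subseteq\rho\Z^n$ with $X+W\subseteq E$, initially empty. Call a nonempty $Y\subseteq X$ with $|Y|\le n+1$ \emph{admissible} if there is an $n$-simplex $\Sigma_Y\subseteq E$ with $Y+W\subseteq\intr\Sigma_Y[\Lambda]$. This is an open first-order condition on the vertices of $\Sigma_Y$. By Theorem~\ref{thm:known}(\ref{k:alg}), we can test it and find a rational $\Sigma_Y$. Let $U$ be the union of the polytopes $Y[2n+2]$ over all admissible $Y$. By the same result, we can test whether some real $x$ satisfies
\[
x+2W\subseteq E,\qquad(x+W)\cap U=\emptyset.
\]
If so, we add a point $x'\in(x+W)\cap\rho\Z^n$ to $X$ and repeat. Note that $x'+W\subseteq E$ and $x'\notin U$.

To bound the number of rounds, let $\Sigma_j$ run over the simplices of Proposition~\ref{prop:cover}, and let $X_j:=\{x\in X:x+W\subseteq\intr\Sigma_j[\Lambda]\}$. Each new point $x'$ joins some $X_j$. Suppose that $X_j$ was nonempty, and let $Y\subseteq X_j$ be the vertex set of a simplex of maximum volume in the affine hull of $X_j$. Then $Y$ is admissible, so $x'\notin Y[2n+2]$. Either $x'$ lies outside that affine hull, or one of its barycentric coordinates has modulus greater than two. Thus the dimension of $X_j$ grows, or its maximum simplex volume at least doubles. As $X_j\subseteq\rho\Z^n\cap[-R,R]^n$, this happens $O(\log(2R/\rho))$ times for each $j$. So the number of rounds is polynomial, and all points of $X$ have polynomial size.

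At termination, each point of $E\cap\Z^n$ lies, for some admissible $Y$, in
\[
Y[2n+2]+W\subseteq(Y+W)[2n+2]\subseteq\Sigma_Y[\Lambda'],\qquad\Lambda':=(2n+2)\Lambda.
\]

\emph{Step 2: branching or gridding.} Let $\tau$ be the reciprocal of a large integer, chosen below. For each admissible $Y$, pass to affine coordinates in which $\Sigma_Y$ is the standard simplex. Then $\Sigma_Y[\Lambda']\subseteq[-\Lambda',\Lambda']^n$, and $\Z^n$ becomes a translate of a lattice $\Gamma$. By~\cite{LLL}, compute a basis $v_1,\dots,v_n$ of $\Gamma$ with $\prod_i\|v_i\|_2=O(\det\Gamma)$.

Suppose that some $\|v_i\|_2>\tau$. The lattice hyperplanes parallel to the other basis vectors are then $\Omega(\tau)$ apart. Only $O(\Lambda'/\tau)$ of them meet $[-\Lambda',\Lambda']^n$, and we add these to $\mathcal H$.

Otherwise a fundamental parallelepiped of $\Gamma$ has diameter at most $n\tau$. For $\tau$ below a constant, comparing volumes shows that $\Sigma_Y$ contains $\Omega(1/\det\Gamma)$ lattice points. They are all feasible, so $1/\det\Gamma=O(N)$. Likewise, a cube of side $\tau$ contains $O(\tau^n/\det\Gamma)=O(\tau^nN)$ lattice points. Divide $[-\Lambda',\Lambda']^n$ into cubes of side $\tau$. For each cube that meets $S$, output its intersection with $P$, in the original coordinates.

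If such a cube is not contained in $S$, it meets the zero set of some $g_i\not\equiv0$. By Theorem~\ref{thm:known}(\ref{k:tube}), there are $O(s(\Lambda'/\tau)^{n-1})$ cubes of this kind. The output for $Y$ therefore contains $O(s(\Lambda')^{n-1}\tau N)$ infeasible integer points. Choose $\tau$, with $1/\tau$ polynomially bounded, so that the sum of these bounds over all admissible $Y$ is at most $\epsilon N/2$.

\emph{Step 3: recursion.} Apply the induction hypothesis to $P\cap H$ for each $H\in\mathcal H$, with accuracy $\epsilon/(2|\mathcal H|)$. This covers the remaining feasible points and adds at most $\epsilon N/2$ infeasible ones. Since $|\mathcal H|$ is polynomially bounded and the depth of the recursion is $n$, the total time is polynomial.

Finally, the arrangement of all hyperplanes defining $P_1,\dots,P_r$ has polynomially many relatively open cells. After tightening strict inequalities, it partitions the integer points of $\bigcup_jP_j$ into the integer points of polynomially many polytopes. Barvinok's algorithm~\cite{Bar} counts them, and the total is the required $\tilde N$. Exact counts and bisection also let us draw one of these $\tilde N$ points uniformly. With $\epsilon=1$, rejecting points outside $S$ takes at most two trials in expectation.
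\end{proof}

\begin{Remark}
The degree of the polynomial time bound depends on $n$, $d$ and $c$. The constants obtained by compactness are built into the algorithm for each choice of these parameters. We do not estimate them.
\end{Remark}

\section{FPTAS for Cubic and Reverse Convex Constraints}
\label{sec:concrete}

For a fixed type, straightness can be checked on limits. Let $\Delta_k\subseteq\R^k$ be the standard simplex. A \emph{thin limit} of $\Phi$ in dimension $k$ is a Hausdorff limit of the closures of nonempty sets $S_i\cap\Delta_k$, where $S_i\subseteq\R^k$ is of type $\Phi$ and $\vol(S_i\cap\Delta_k)\to0$.

\begin{lemma}
\label{lem:limits}
Suppose that every thin limit of $\Phi$, in every dimension $k\le n$, lies in a union of $K_0$ hyperplanes. Then there are $K$ and $c$ such that all sets of type $\Phi$ in $\R^n$ are $(K,c)$-straight.
\end{lemma}

\begin{proof}
Types are closed under affine preimages, so it suffices to consider $X=S\cap\Delta_k$ with $S\subseteq\R^k$ of type $\Phi$. Let $r(X)$ be the supremum of the radii of cubes in $X$. Let $\delta(\eta)$ be the infimum of $r(X)$ over those $X$ that are not covered by $K_0$ slabs of width $\eta$, and put $\delta(\eta):=1$ if there are none. The function $\delta$ is semialgebraic and nondecreasing.

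If $\delta(\eta)=0$, there is a sequence of such sets with $r(X)\to0$. Their volumes tend to zero by Theorem~\ref{thm:known}(\ref{k:tube}), so a subsequence converges to a thin limit. Its late members are covered by $K_0$ slabs of width $\eta$, a contradiction. Thus $\delta$ is positive, and $\delta(\eta)=\Omega(\eta^C)$ for some $C$ by Theorem~\ref{thm:known}(\ref{k:choice}). A slab of width $\eta$ meets $\Delta_k$ in volume $O(\eta)$, and a cube of radius $r$ contains a simplex of volume $\Omega(r^k)$. The claim follows.
\end{proof}

When the number of constraints grows, we need a direct estimate.

\begin{lemma}
\label{lem:holes}
The complement of a union of $s\ge1$ closed convex sets in $\R^n$ is $(K,2n)$-straight with $K=O(s^{n+1})$.
\end{lemma}

\begin{proof}
Restrict to the affine hull of the given simplex, and assume that the simplex is $\Delta_k$. Discard empty sets, and add to the list the $k+1$ closed halfspaces whose union is the complement of $\intr\Delta_k$. Call the resulting sets $C_i$, and let $X$ be the complement of their union. Let $0<\varrho\le\frac12$, and suppose that $X$ contains no Euclidean ball of radius $\varrho^2$.

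Take $x\in X$, and choose unit vectors $u_i$ with $u_i\cdot(y-x)\le0$ for all $y\in C_i$. Let $J:=\{i:\dist(x,C_i)\le\varrho\}$. No unit vector $v$ satisfies $u_i\cdot v>2\varrho$ for all $i\in J$, since otherwise the ball of radius $\varrho^2$ about $x+\varrho v/2$ would lie in $X$. So $\conv\{u_i:i\in J\}$ contains a point of norm at most $2\varrho$. By Carath\'eodory's theorem, it is a convex combination $\sum_{i\in J'}\lambda_iu_i$ with $J'\subseteq J$ and $|J'|\le k+1$.

The convex set
\[
D_{J'}:=\{y\in\Delta_k:\dist(y,C_i)\le\varrho\text{ for all }i\in J'\}
\]
contains $x$. Its points satisfy $u_i\cdot(y-x)\le\varrho$ for $i\in J'$, and $\sum_i\lambda_iu_i\cdot(y-x)\ge-3\varrho$. For an index with $\lambda_i\ge1/(k+1)$, this gives $|u_i\cdot(y-x)|\le4(k+1)\varrho$. Hence $\vol D_{J'}=O(\varrho)$.

There are $O(s^{k+1})$ choices of $J'$. Therefore $X$ and the boundary of $\Delta_k$ are covered by $O(s^{k+1})$ convex sets of volume $O(\varrho)$. Taking $\varrho$ to be a small constant times $\eta$ proves the lemma.
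\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concrete}]
Scale all polynomials to have integer coefficients. In case (ii), replace $g_i\ge0$ by $g_i>-1$. The sets $\{g_i\le-1\}$ are closed and convex, so Lemma~\ref{lem:holes} and Theorem~\ref{thm:straight} apply.

In case (i), replace $f\le0$ by $f<1$. Let $Z$ be a thin limit of sets $\{p_i<0\}\cap\Delta_k$ with $\deg p_i\le3$. After scaling and passing to a subsequence, $p_i\to p\ne0$. Since the volumes tend to zero, $p\ge0$ on $\Delta_k$, and hence $p=0$ on $Z$. If $p$ has two zeros in $\intr\Delta_k$, its restriction to their line has two double roots and vanishes identically. The zeros of $p$ in $\intr\Delta_k$ therefore form a convex set with empty interior, which lies in a hyperplane. Adding the facets, we see that $Z$ lies in $k+2$ hyperplanes. Now Lemma~\ref{lem:limits} and Theorem~\ref{thm:straight} apply.
\end{proof}

\begin{Remark}
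Case (i) locates the objective value at a prescribed rank. Let $f$ be a cubic with integer coefficients, and let $k\ge1$ be given in binary, with $(1+\epsilon)k\le|P\cap\Z^n|$. Write $\tilde N(t)$ for the estimate obtained for $\{f\le t\}$. Bisection finds an integer $t$ with $\tilde N(t-1)<(1+\epsilon)k\le\tilde N(t)$. This $t$ lies between the $k$-th and the $\lceil(1+\epsilon)k\rceil$-th smallest value of $f$ on $P\cap\Z^n$, counted with multiplicity.
\end{Remark}

\section{Trichotomy for Constraint Types}
\label{sec:trichotomy}

We first show that every failure of straightness can be magnified into a parabola.

\begin{proposition}
\label{prop:pinch}
If $\Phi$ is not pinched in dimension $n$, then there are $K$ and $c$ such that all sets of type $\Phi$ in $\R^n$ are $(K,c)$-straight.
\end{proposition}

\begin{proof}
Let $Z$ be a thin limit of sets $X_i=S_i\cap\Delta_k$, with $k\le n$. All points of $X_i$ are within distance $o(1)$ of the boundary of $X_i$, and so are all points of $Z$. Thus $\vol Z=0$ by Theorem~\ref{thm:known}(\ref{k:tube}). By parts (\ref{k:basic}) and (\ref{k:limit}) of that theorem, $Z$ is a disjoint union of at most $K_0$ connected semialgebraic analytic manifolds of dimension less than $k$, with $K_0$ independent of $Z$. If these manifolds always lie in hyperplanes, Lemma~\ref{lem:limits} finishes the proof.

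Suppose instead that one of them affinely spans $\R^k$. We show that $\Phi$ is pinched in dimension $k$. It is then pinched in dimension $n$ as well, by adding variables that do not occur in the constraints. In the rest of the proof, constants may depend on $Z$ and on the choices made, but not on the parameter $t$.

\emph{A curved piece of $Z$.} Let $V$ be a spanning manifold of the largest dimension $e$. Then $1\le e<k$. By analyticity, every hyperplane meets $V$ in a set of dimension less than $e$. So does the closure of any other spanning manifold of the partition, because the frontier of a semialgebraic set has smaller dimension than the set. Hence $V$ has a nonempty relatively open part in $\intr\Delta_k$ near which $Z$ coincides with $V$. The second fundamental form of $V$ is nonzero somewhere on that part, since otherwise $V$ would lie in an $e$-dimensional affine subspace.

Choose affine coordinates centered at such a point and magnify. We may then assume that $(-2,2)^k$ lies in the simplex, and that $Z\cap(-2,2)^k$ is the graph of an analytic map $G\colon(-2,2)^e\to(-\frac12,\frac12)^{k-e}$. We may also assume that
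\[
\gamma(x):=G_1(x,0,\dots,0)\qquad\text{satisfies}\qquad\gamma''(x)\ne0\ \text{ for }|x|<2.
\]

\emph{Projection to a plane.} By Theorem~\ref{thm:known}(\ref{k:choice}), there is a semialgebraic family $S_t$, $0<t<\frac12$, of sets of type $\Phi$ whose intersections with the simplex have Hausdorff distance less than $t$ from $Z$ in the maximum norm. Let
\[
U_t:=(-1,1)\times(-t,t)^{e-1}\times(-1,1)^{k-e},
\]
and let $Y_t$ be the projection of $S_t\cap U_t$ to coordinates $1$ and $e+1$, which we call $x$ and $y$. The set $Y_t$ is open, and its points satisfy $y=\gamma(x)+O(t)$. Moreover, every number in $(-\frac12,\frac12)$ is within $t$ of the first coordinate of a point of $Y_t$.

Take a cylindrical decomposition of $\{(x,t,y):(x,y)\in Y_t\}$. It gives a rectangle $I\times(0,t_0)$, with $I\subseteq(-\frac12,\frac12)$ a compact interval of positive length, over which the fiber $\{y:(x,y)\in Y_t\}$ is a union of a constant number of disjoint open intervals. This number is positive, by the density just noted. Let $c_j(x,t)$ and $w_j(x,t)$ be the midpoints and lengths of the intervals.

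By Theorem~\ref{thm:known}(\ref{k:puiseux}), after replacing $t$ by a power and shrinking the rectangle, all these functions are analytic near $I\times[0,t_0]$. We have $c_j(x,0)=\gamma(x)$ and $w_j(x,0)=0$. After shrinking again, each $w_j$, and each $c_j-c_l$ with $j\ne l$, is an integer power of $t$ times a nowhere vanishing analytic function. Number the intervals so that $w_1$ has the least exponent among the $w_j$, say $p\ge1$.

\emph{Magnification.} Choose $\lambda\in(p/3,p/2)$ with $2\lambda\notin\Z$, and put $\ell:=t^\lambda$. As $t\to0$,
\begin{equation}
\label{eq:scales}
\ell^3=o(w_1)\qquad\text{and}\qquad w_j=o(\ell^2)\quad\text{for all }j,
\end{equation}
uniformly on $I$. Let $x_0$ be the left endpoint of $I$, and let $\kappa_t:=\frac12\partial_x^2c_1(x_0,t)$, which tends to $\frac12\gamma''(x_0)\ne0$. Introduce affine coordinates $(\xi,\zeta)$ by
\[
x=x_0+\ell\xi,\qquad y=c_1(x_0,t)+\partial_xc_1(x_0,t)\,\ell\xi+\kappa_t\ell^2\zeta.
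\]
For small $t$ and $(\xi,\zeta)\in[0,1]^2$, we have $(x,y)\in I\times(-1,1)$ and
\begin{equation}
\label{eq:zoom}
y-c_1(x,t)=\kappa_t\ell^2(\zeta-\xi^2)+O(\ell^3).
\end{equation}
If $\zeta=\xi^2$, then~\eqref{eq:scales} and~\eqref{eq:zoom} put $y$ in the first interval, so $(x,y)\in Y_t$.

Conversely, suppose that $y$ lies in the $j$-th interval. Then $y-c_j=o(\ell^2)$, and hence $c_j-c_1=O(\ell^2)$ by~\eqref{eq:zoom}. For small $t$, this requires that $j=1$ or that the exponent of $c_j-c_1$ is at least $2\lambda$. That exponent is an integer and $2\lambda$ is not, so in either case $c_j-c_1=o(\ell^2)$. Now~\eqref{eq:zoom} gives $\zeta-\xi^2=o(1)$, uniformly.

Finally, scale the ranges of the other $k-2$ coordinates in $U_t$ to $(0,1)$. Since $S_t$ is open, closing these ranges does not change the projection. In the new coordinates, $S_t$ is a set of type $\Phi$ that satisfies~\eqref{eq:pinch} for any prescribed $\eta$, once $t$ is small.
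\end{proof}

Both hardness results use quadratic congruences. The following is a counting variant of the reduction of Manders and Adleman~\cite{MA}.

\begin{lemma}
\label{lem:congruence}
Given positive integers $A,B,L$, it is \#P-hard to count the integers $x\in[0,L]$ with $x^2\equiv A\pmod B$, and NP-hard to decide whether there is one.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_r$ be positive integers with sum $w$. Counting the sign vectors $\sigma\in\{\pm1\}^r$ with $\sum_j\sigma_jw_j=0$ is \#P-hard, and deciding whether one exists is NP-hard; this is the partition problem (see~\cite{GJ,Sim}).

Let $q_j$ be the least power of the $j$-th odd prime with $q_j\ge32rw$. Put $B:=\prod_jq_j$ and $U:=B/(4w)$. Choose a multiple $t_j$ of $B/q_j$ that is coprime to $q_j$ and satisfies $|t_j-Uw_j|\le2B/q_j\le U/(4r)$. Let $A:=(\sum_jt_j)^2$ and $L:=\lfloor U/2\rfloor$.

Modulo $q_j$, the square roots of $A$ are $\pm t_j$. Modulo $B$, they are therefore the $2^r$ distinct classes of the numbers $x_\sigma:=\sum_j\sigma_jt_j$. Each $x_\sigma$ is within $U/4$ of $U\sum_j\sigma_jw_j$, so $|x_\sigma|<B/2$. Thus the solutions with $|x|\le L$ are exactly the $x_\sigma$ with $\sum_j\sigma_jw_j=0$. None of them is zero, and half of them are positive.
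\end{proof}

The geometric conditions provide real data, whereas a reduction must output rational data. The free right-hand sides allow us to round safely.

\begin{lemma}
\label{lem:round}
Let $W$ be a fixed box. Let $\omega(\eta)$ be data and let $\mu(\eta)>0$, both semialgebraic in $\eta\in(0,1)$ and defined over $\Q$. There is an integer $C$ such that, for $\eta=2^{-q}$ with $q$ large, one can compute in time polynomial in $q$ rational data $\omega'$ with the following properties:
\begin{enumerate}[(i)]
\item $S_{\omega'}\cap W\subseteq S_{\omega(\eta)}$;
\item if $u,u'\in W$, $h_{\omega(\eta)}(u)\le-\mu(\eta)$ and $\|u-u'\|_\infty\le\eta^C$, then $u'\in S_{\omega'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:known}(\ref{k:choice}), $\|\omega(\eta)\|_\infty\le\eta^{-C_1}$ and $\mu(\eta)\ge4\eta^{C_1}$ for some integer $C_1$. Within distance one of $\omega(\eta)$, and for $u\in W$, the function $h_\omega(u)$ is Lipschitz in $(\omega,u)$ with constant at most $\eta^{-C_2}$, for some integer $C_2$. Put $C:=C_1+C_2$. By Theorem~\ref{thm:known}(\ref{k:alg}), approximate $\omega(\eta)$ within $\eta^C$ by rational data, and then decrease every $b_i$ by $\eta^{C_1}$. The result satisfies $h_{\omega(\eta)}\le h_{\omega'}\le h_{\omega(\eta)}+2\eta^{C_1}$ on $W$. Both properties follow.
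\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Phi$ is not pinched, Proposition~\ref{prop:pinch} and Theorem~\ref{thm:straight} give an FPTAS. We prove the other assertions in turn.

\emph{Pinched types are NP-hard.} Condition~\eqref{eq:pinch} is first-order over $\Q$, so Theorem~\ref{thm:known}(\ref{k:choice}) gives data $\omega(\eta)$ that satisfy it and are defined over $\Q$. By continuity and compactness,
\[
\mu(\eta):=-\max_{\xi\in[0,1]}\ \min_{z\in[0,1]^{n-2}}h_{\omega(\eta)}(\xi,\xi^2,z)
\]
is positive. Given $A,B,L$, apply Lemma~\ref{lem:round} with $W=[0,1]^n$ and $\eta=2^{-q}<L^{-2}$, where $q=O(\log(2L))$. Define
\[
u(x,y,z):=\Big(\frac xL,\ \frac{A+By}{L^2},\ \eta^Cz\Big),\qquad P:=u^{-1}([0,1]^n),\qquad S:=u^{-1}(S_{\omega'}).
\]
This is an instance of $\#(\Phi,n)$. An integer point of $S\cap P$ has $0\le x\le L$ and $|A+By-x^2|\le\eta L^2<1$, so it solves the congruence. Conversely, a solution $x$ determines an integer $y$ with $A+By=x^2$, and Lemma~\ref{lem:round}(ii) supplies an integer vector $z$. Lemma~\ref{lem:congruence} gives NP-hardness.

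\emph{Curved points.} For data $\omega$, write $g_i(x):=f_i(\theta,Mx+a)-b_i$. Call $x_0\in\R^n$ a \emph{curved point} of $h_\omega$ if $h_\omega$ coincides with some $g_i$ near $x_0$, the gradient $\nabla g_i(x_0)$ is nonzero, and some $v$ orthogonal to it has $v^T\nabla^2g_i(x_0)v\ne0$. In this case $\{h_\omega<h_\omega(x_0)\}$ is a set of type $\Phi$ with a curved piece of boundary, so $\Phi$ is not polyhedral.

\emph{Types without curved points.} Suppose that no $h_\omega$ has a curved point. Call a polynomial a \emph{ridge} if it is a univariate polynomial in one linear form; constants are included. Let a nonconstant $g_i$ coincide with $h_\omega$ on an open set. On a ball in that set where $\nabla g_i\ne0$, its level sets have zero second fundamental form, so they are locally pieces of hyperplanes. The polynomial $g_i$ is constant on each of these hyperplanes. Those with different values are disjoint, so all of them are parallel, and $g_i$ is a ridge.

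On a dense open set, $h_\omega$ coincides locally with one of the $g_i$. By continuity, its value at every point is therefore that of one of the ridges among the $g_i$. The zero sets of the nonconstant ridges form an arrangement of boundedly many hyperplanes. On each relatively open cell every ridge has constant sign, so $\{h_\omega<0\}$ is both open and closed in the cell. Thus $S_\omega$ is a union of cells, and $\Phi$ is polyhedral.

For rational data, linear algebra identifies the ridges and gives integral linear forms for them. On $\Z^n$, the roots of the univariate polynomials can be replaced by integer bounds on these forms. This partitions $P\cap\Z^n$ into the integer points of boundedly many rational polytopes, on each of which membership in $S_\omega$ is constant. We test one integer point in each by~\cite{Len} and count by~\cite{Bar}. So $\#(\Phi,n)$ is solvable in polynomial time.

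Such a type is not pinched. Indeed, the set $Y$ in~\eqref{eq:pinch} would be a union of a bounded number $r$ of convex sets. Two of the points $(j/r,j^2/r^2)$, $0\le j\le r$, would lie in the same one, and their midpoint has $|\zeta-\xi^2|\ge1/(4r^2)$. The three cases of the theorem are therefore mutually exclusive.

\emph{Types with a curved point are \#P-hard.} Let $x_0$, $g_i$ and $v$ be as above. Put $\kappa:=\frac12v^T\nabla^2g_i(x_0)v$, let $\sigma$ be its sign, and choose $v'$ with $\nabla g_i(x_0)\cdot v'=-\kappa$. On $W:=[0,1]\times[-1,2]$, as $\ell\to0$,
\[
h_\omega(x_0+\ell\xi v+\ell^2\zeta v')=h_\omega(x_0)+\kappa\ell^2(\xi^2-\zeta)+O(\ell^3).
\]
Take the strict sublevel set at height $h_\omega(x_0)+|\kappa|\ell^2\eta/2$, with $\ell$ small. This gives, for every $\eta>0$, a planar set $S$ of type $\Phi$ with
\begin{equation}
\label{eq:oneside}
\{\sigma(\zeta-\xi^2)\ge0\}\cap W\ \subseteq\ S\cap W\ \subseteq\ \{\sigma(\zeta-\xi^2)\ge-\eta\}.
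\end{equation}
As before, select data $\omega(\eta)$ for such sets over $\Q$, and let $-\mu(\eta)$ be the maximum of $h_{\omega(\eta)}$ on the compact set on the left. Lemma~\ref{lem:round} then produces rational data satisfying~\eqref{eq:oneside} with $\eta<L^{-2}$.

Let $P:=\{(x,y):0\le x\le L,\ 0\le A+By\le L^2\}$. For $j\in\{0,1\}$ and an integer point of $P$,
\[
\Big(\frac xL,\ \frac{A+By-\sigma j}{L^2}\Big)\in S\quad\Longleftrightarrow\quad\sigma(A+By-x^2)\ge j.
\]
The difference of the two resulting counts is the number of solutions in Lemma~\ref{lem:congruence}. If $n>2$, we let $P$ fix the other variables to zero. This proves \#P-hardness for every type that is not polyhedral.
\end{proof}

\begin{Remark}
Being pinched and having a curved point are first-order statements over the reals with rational coefficients. Given $\Phi$ and $n$, quantifier elimination therefore decides which case of Theorem~\ref{thm:main} applies.
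\end{Remark}

\end{document}
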